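# Uniqueness and Uniform Mesh Independence for Tame Ill-Posed Least Squares Problems with Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mesh independence theory of the norm constrained Gauss–Newton method rests on a coercivity hypothesis. For ill-posed problems its constants degenerate as the noise and the regularization tend to zero. We show that the constraint itself supplies a uniform substitute. We assume that the forward map satisfies tame estimates and that, near an identifiable parameter, its derivative and the adjoint are Hölder stable with exponents $\vartheta>1/2$ and $\nu$, where $2\nu+\vartheta\ge2$. Then the problem has exactly one solution for all data in a fixed neighborhood of the exact data and all small Tikhonov parameters, including zero. The method converges to this solution from a fixed neighborhood at a fixed linear rate. For a given tolerance, discrete and continuous iteration counts differ by at most one on all fine meshes, uniformly in the data. No source condition is needed, and the inequality $2\nu+\vartheta\ge2$ cannot be weakened.

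The results apply locally to maps satisfying Nash–Moser hypotheses if the constraint norm is strong enough. They also apply to the identification of a diffusion coefficient in $d$ dimensions under an $H^s$ constraint, $s\ge d+3$, if the source is positive and the state has no saddle points. They fail for an $H^1$ constraint in one dimension.

## 1 Introduction

We consider the problem

$$\min_{x\in K}\ \Phi(x):=\tfrac12\|F(x)-z\|^2+\tfrac\alpha2\|x\|^2,\qquad K\subset B:=\{x\in X:\|x\|\le R\}.\tag{1.1}$$

Here $F$ acts between real Hilbert spaces $X$ and $Y$, $R>0$, $\alpha\ge0$, and $z=F(x^\dagger)+\xi$ is a noisy observation. The set $K$ is the ball, possibly reduced by side conditions which are inactive near $x^\dagger$. The main case is $\alpha=0$, in which the constraint is the only regularization.

**Algorithm.** Given $x_\ell$, let $x_{\ell+1}$ minimize $\Psi_{x_\ell}$ over $B$, where

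$$\Psi_x(y):=\tfrac12\|F(x)+F'(x)(y-x)-z\|^2+\tfrac\alpha2\|y\|^2.\tag{1.2}$$

Extending [1], Heinkenschloss [8] proved local convergence and mesh independence of this method under the hypothesis $\sigma<\gamma_*+\mu_*$. Here $\sigma$ bounds the curvature term at the solution $x_*$, $\gamma_*$ is the coercivity constant of the linearization, and $\mu_*$ is the Lagrange multiplier.

If $X$ is infinite dimensional and $F'$ is compact, then $\gamma_*=\alpha$, so everything depends on $\lambda:=\alpha+\mu_*$. This number tends to zero with $\alpha$ and the noise. The convergence radius and the admissible mesh width in [8] shrink with it, and it is left open whether the constraint makes the hypothesis true. Later theories such as [21] also start from an invertible linearization. Yet the norm constrained computations in [8] show small, nearly constant iteration counts, even for large oscillatory noise.

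The underlying question is whether a norm constraint makes the nonconvex problem (1.1) well posed, with constants independent of $\lambda$. The closest earlier results are the following.

- Colonius and Kunisch [5] obtain local stability for suitably regularized problems. The geometric theory of Chavent and Kunisch [2, 3, 4] gives uniqueness from curvature bounds such as $\|F''(x)(h,h)\|\le C\|F'(x)h\|^2$. The same bound is used in [13] to verify the second order condition for (1.1). It fails for the diffusion coefficient with $L^2$ data, already in one dimension (Section 4.2).
- Polyak [18] shows that small balls have convex images if $F'$ is surjective. Newton type methods can also be analyzed if the range of $F'(x)$ is independent of $x$ [11]. As explained in [11], a loss of derivatives obstructs this for the diffusion coefficient in several dimensions.
- Under the tangential cone condition, the Algorithm reaches the noise level [12]. Under Hölder stability, Kokurin [14, 15] shows that nearby stationary points cluster in a neighborhood whose size depends on the noise. These results give neither uniqueness nor convergence of the iterates for fixed noisy data.
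- For the diffusion coefficient with random noise, local convexity holds with high probability on sets which shrink as the dimension of the discretization grows [17]. Wang [20] constructs starting points in these sets.

We answer the question affirmatively for a class which permits both infinite curvature and a loss of derivatives. At a stationary point the residual $r$ satisfies $F'(x_*)^*r=-\lambda x_*$. If the adjoint is Hölder stable, a small $\lambda$ therefore forces $r$ to be very small in a weak norm. The second derivative of a tame map is smooth enough to be tested against this norm, and the resulting gain outweighs the loss of coercivity.

To state the assumptions, let $|\cdot|$ be a second norm on $X$ with $|h|\le L\|h\|$. Let $Z\subset Y$ be a Banach space with $\|g\|\le\|g\|_Z$. For $x^\dagger\in B$ put

$$\|r\|_*:=\sup_{\|g\|_Z\le1}\langle r,g\rangle\le\|r\|,\qquad U_\epsilon:=\{x\in B:|x-x^\dagger|\le\epsilon\}.$$

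The set $K$ is closed and convex with $U_{\epsilon_0}\subset K\subset B$ for some $\epsilon_0>0$. The map $F$ is $C^2$ from a neighborhood of $K$ into $Z$.

**Assumptions**

(A1) $h_n\rightharpoonup0$ in $X$ implies $|h_n|\to0$, and $F(x)\ne F(x^\dagger)$ for $x\in K\setminus\{x^\dagger\}$.

(A2) For $x\in K$ and $h,k\in X$,
$$\|F'(x)h\|\le L|h|,\qquad \|F''(x)(h,k)\|\le L|h||k|,$$
$$\|F'(x)h\|_Z\le L\|h\|,\qquad \|F''(x)(h,k)\|_Z\le L\big(|h|\|k\|+\|h\||k|\big).$$

(A3) For some $\vartheta\in(\frac12,1)$ and all $x\in U_{\epsilon_0}$, $h\in X$,
$$|h|\le L\|F'(x)h\|^\vartheta\|h\|^{1-\vartheta}.$$

(A4) For some $\nu\in(0,1)$ and all $x\in U_{\epsilon_0}$, $r\in Y$,
$$\|r\|_*\le L\|F'(x)^*r\|^\nu\|r\|^{1-\nu}.$$

Assumption (A4) says quantitatively that the problem is not overdetermined. The decisive exponent is

$$\beta:=\nu+\vartheta/2-1.$$

Section 2 proves uniqueness and convergence for $\beta\ge0$. Section 3 treats discretizations. Section 4 verifies the assumptions for Nash–Moser maps and for the diffusion coefficient, and gives two counterexamples.

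## 2 Uniqueness and Local Convergence

A point $x_*\in K$ is called *stationary* if there is $\mu\ge0$ such that

$$F'(x_*)^*r+\lambda x_*=0,\qquad \mu(R-\|x_*\|)=0,\tag{2.1}$$

where $r:=F(x_*)-z$ and $\lambda:=\alpha+\mu$. With such a point we associate

$$E(h):=\big(\|F'(x_*)h\|^2+\lambda\|h\|^2\big)^{1/2},\quad G(x):=\Phi(x)-\Phi(x_*),\quad \kappa:=\lambda^\beta\|r\|^{1-\nu},$$

with $0^0:=1$. Fix any $\Gamma>0$. We call $(z,\alpha)$ *$\delta$-admissible* if

$$\|\xi\|\le\Gamma,\qquad\|\xi\|_*\le\delta,\qquad0\le\alpha\le\delta.$$

In the borderline case $\beta=0$ we require in addition $\|\xi\|\le\delta$. In Sections 2 and 3, $C$ denotes constants which depend only on $L,R,\Gamma,\vartheta,\nu$.

**Theorem 2.1** *Let (A1)–(A4) hold with $\beta\ge0$. For every sufficiently small $\epsilon>0$ there is $\delta>0$ such that the following holds for all $\delta$-admissible $(z,\alpha)$.*

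*(i) Problem (1.1) has exactly one solution $x_*$. It lies in $U_\epsilon$ and is the only stationary point there. Moreover $G(x)\ge\frac14E(x-x_*)^2$ on $U_\epsilon$.*

*(ii) If $\tilde x_*$ is the solution for a second $\delta$-admissible pair $(\tilde z,\alpha)$, then*
$$\|F(x_*)-F(\tilde x_*)\|\le C\|z-\tilde z\|,\qquad|x_*-\tilde x_*|\le C\|z-\tilde z\|^\vartheta.$$

*(iii) For every $x_0\in U_\epsilon$ the iterates are uniquely defined, remain in $U_\epsilon$, and satisfy*
$$G(x_{\ell+1})\le C\big(\kappa^2G(x_\ell)+G(x_\ell)^{2\vartheta}\big)\le\tfrac15G(x_\ell).\tag{2.2}$$
*In particular $|x_\ell-x_*|\le C\,5^{-\vartheta\ell/2}$, and $x_\ell\to x_*$ in $X$ if $\lambda>0$.*

Throughout the proof, $\epsilon<\epsilon_0$ is chosen small first, and then $\delta\le\epsilon^8$ is chosen small. For later use we allow inexact steps. We call $x_+\in B$ an *$\eta$-step from $x$* if

$$\langle\nabla\Psi_x(x_+),x_+-w\rangle\le\eta\qquad\forall w\in B.\tag{2.3}$$

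By convexity this implies $\Psi_x(x_+)\le\Psi_x(w)+\eta$. The Algorithm takes $0$-steps.

**Lemma 2.2** *Let $0\le\eta\le\sqrt\delta$.*

*(a) If $x\in K$ and $\Phi(x)\le\Phi(x^\dagger)+\eta$, then $x\in U_\epsilon$.*

*(b) Every $\eta$-step from a point of $U_\epsilon$ lies in $U_\epsilon$.*

**Proof:** (a) Since $\|F(x)-F(x^\dagger)\|_Z\le2LR$,

$$\tfrac12\|F(x)-F(x^\dagger)\|^2\le\langle\xi,F(x)-F(x^\dagger)\rangle+\tfrac\alpha2R^2+\eta\le C\sqrt\delta.$$

By (A1) and (A2), $K$ is compact and $F:K\to Y$ is continuous with respect to $|\cdot|$. Hence, by (A1), the left side has a positive lower bound on $K\setminus U_\epsilon$. This gives (a) for small $\delta$.

(b) Let $x\in U_\epsilon$ and $m(y):=F(x)+F'(x)(y-x)-F(x^\dagger)$. Then $\|m(x^\dagger)\|\le L\epsilon^2$. Comparison of $x_+$ with $x^\dagger$ yields

$$\tfrac12\|m(x_+)\|^2\le\tfrac12\|m(x^\dagger)\|^2+\langle\xi,F'(x)(x_+-x^\dagger)\rangle+\tfrac\alpha2R^2+\eta\le C\epsilon^4.$$

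Thus $\|F'(x)(x_+-x^\dagger)\|\le C\epsilon^2$. By (A3), $|x_+-x^\dagger|\le C\epsilon^{2\vartheta}\le\epsilon$. □

The next lemma contains the main estimate, (2.5).

**Lemma 2.3** *Let $x_*\in U_\epsilon$ be stationary. For $v\in K$, $x\in U_\epsilon$ and $\|h\|,\|k\|\le2R$,*

$$\|F''(v)(h,k)\|\le C\big(E(h)E(k)\big)^\vartheta,\tag{2.4}$$
$$|\langle r,F''(v)(h,k)\rangle|\le C\kappa\,E(h)E(k),\tag{2.5}$$
$$\lambda+E(x-x_*)^2\le C\epsilon.\tag{2.6}$$

*Moreover $\kappa\le C\epsilon^\beta$ if $\beta>0$, and $\kappa\le C\epsilon^{1-\nu}$ if $\beta=0$.*

**Proof:** Inequality (2.4) follows from (A2) and (A3).

We have $\|r\|_*\le L\epsilon+\delta$. If $\mu=0$, then $\lambda\le\delta$. Otherwise (2.1) gives

$$\lambda R^2=-\langle r,F'(x_*)x_*\rangle\le LR\|r\|_*.$$

Together with $\|F'(x_*)(x-x_*)\|\le2L\epsilon$ this proves (2.6). The bounds for $\kappa$ follow, since $\|r\|\le L\epsilon+\|\xi\|$.

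By (2.1) and (A4),

$$\|r\|_*\le C\lambda^\nu\|r\|^{1-\nu}.$$

If $\lambda=0$, the left side of (2.5) therefore vanishes. If $\lambda>0$, then $\|h\|\le\lambda^{-1/2}E(h)$, and (A3) gives $|h|\le L\lambda^{-(1-\vartheta)/2}E(h)$. The last inequality in (A2) now yields

$$\|F''(v)(h,k)\|_Z\le C\lambda^{\vartheta/2-1}E(h)E(k).$$

The product of the last two displayed bounds is (2.5). □

**Lemma 2.4** *Let $x_*\in U_\epsilon$ be stationary, and let (2.4)–(2.6) hold with sufficiently small numbers $\epsilon$ and $\kappa$. Put $S(x):=\frac\mu2(R^2-\|x\|^2)$. Then for $x\in U_\epsilon$*

$$\tfrac14E(x-x_*)^2\le G(x)-S(x)\le E(x-x_*)^2,\qquad\|F(x)-F(x_*)\|\le2E(x-x_*).\tag{2.7}$$

*If $x_+\in U_\epsilon$ is an $\eta$-step from $x$, then*

$$G(x_+)\le C\big(\kappa^2G(x)+G(x)^{2\vartheta}+\eta\big)\le\tfrac15G(x)+C\eta.\tag{2.8}$$

**Proof:** Write $J=F'(x)$, $J_*=F'(x_*)$, $e=x-x_*$, $a=E(e)$ and $T=F(x)-F(x_*)-J_*e$. By (2.1),

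$$\langle r,J_*e\rangle+\alpha\langle x_*,e\rangle=-\mu\langle x_*,e\rangle=\tfrac\mu2\|e\|^2+S(x).\tag{2.9}$$

Therefore

$$G(x)-S(x)=\tfrac12\|J_*e+T\|^2+\tfrac\lambda2\|e\|^2+\langle r,T\rangle.$$

Taylor's formula and (2.4)–(2.6) give $\|T\|\le Ca^{2\vartheta}\le C\epsilon^{\vartheta-1/2}a$ and $|\langle r,T\rangle|\le C\kappa a^2$. This proves (2.7).

Now put $e_+=x_+-x_*$, $a_+=E(e_+)$ and

$$T_1=T+(J-J_*)(e_+-e),\qquad T_2=(J-J_*)e_+.$$

Then $F(x)+J(x_+-x)-z=r+J_*e_++T_1$ and $Je_+=J_*e_++T_2$. By (2.4) and (2.5),

$$t:=\|T_1\|+\|T_2\|\le C(a^{2\vartheta}+a_+^{2\vartheta}),\qquad|\langle r,T_2\rangle|\le C\kappa aa_+.$$

We take $w=x_*$ in (2.3) and use (2.9) for $x_+$:

$$\begin{aligned}\eta&\ge\langle r+J_*e_++T_1,\ J_*e_++T_2\rangle+\alpha\langle x_*+e_+,e_+\rangle\\&\ge\tfrac12a_+^2+S(x_+)-C\kappa aa_+-ta_+-t^2.\end{aligned}$$

By (2.6), $a_+^{4\vartheta}\le C\epsilon^{2\vartheta-1}a_+^2$. Young's inequality thus gives, for small $\epsilon$,

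$$\tfrac18a_+^2+S(x_+)\le\eta+C(\kappa^2a^2+a^{4\vartheta}).$$

With (2.7) this is the first inequality in (2.8). The second follows because $\kappa$ is small and $G(x)\le C\epsilon$. □

**Proof of Theorem 2.1:** (i) A solution exists, because $K$ is weakly compact and $\Phi$ is weakly sequentially lower semicontinuous. By Lemma 2.2(a) every solution lies in $U_\epsilon$. Since $\epsilon<\epsilon_0$, it is a local minimizer on $B$, and hence stationary. By (2.7) and (A3), every stationary point in $U_\epsilon$ is the strict minimizer of $\Phi$ over $U_\epsilon$. So there is only one.

(ii) Let $\tilde G$ belong to $\tilde z$. By (2.7),

$$\tfrac14E(\tilde x_*-x_*)^2\le G(\tilde x_*)+\tilde G(x_*)=\langle z-\tilde z,F(x_*)-F(\tilde x_*)\rangle\le2\|z-\tilde z\|\,E(\tilde x_*-x_*).$$

Now apply (2.7) and (A3).

(iii) By (A3), $\Psi_x$ is strictly convex for $x\in U_\epsilon$, so it has a unique minimizer on $B$. The remaining assertions follow from Lemmas 2.2(b), 2.3 and 2.4 with $\eta=0$, and from (A3). □

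**Remarks**

(1) In [8] the number $\lambda$ stands in the denominator of the convergence factor. In (2.2) it stands in the numerator. The starting point has to be close to $x^\dagger$ only in the weak norm $|\cdot|$. For $\beta>0$ the noise may be large in $Y$, provided it is small in $\|\cdot\|_*$.

(2) For $\alpha=0$, parts (i) and (ii) say that the metric projection onto $F(K)$ is single valued and Lipschitz continuous near $F(x^\dagger)$. Thus the attainable set has positive reach at this point.

(3) For $r=0$, (2.2) gives the order $2\vartheta$. Such orders, and the role of the exponent $1/2$, are known for zero residual problems [6, 9]. Assumptions (A2) and (A3) also imply the tangential cone condition on $U_\epsilon$. Proposition 4.5 shows that these properties do not suffice for Theorem 2.1.

## 3 Mesh Independence

We use a discretization scheme modeled on [8]. Let $X_M\subset X$ be a finite dimensional subspace with orthogonal projection $P_M$. Let $F_N$ be a $C^2$ map from a neighborhood of $K$ into $Y$. The discretization error $\rho=\rho(M,N)>0$ is defined by the following assumption.

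(A5) $\|F_N^{(i)}(x)-F^{(i)}(x)\|\le\rho$ for $x\in K$, $i=0,1,2$, and $|h-P_Mh|\le\rho\|h\|$ for $h\in X$.

The operator norms are those induced by $X$ and $Y$. If $P_M\to I$ pointwise, the second condition holds with $\rho\to0$. This follows from (A1), because $(I-P_M)h_M\rightharpoonup0$ for every bounded sequence $h_M$. No stability of the discrete problem is assumed.

Let $\Phi_N$ and $\Psi^N_x$ be defined with $F_N$ in place of $F$. The discrete problem is to minimize $\Phi_N$ over $K\cap X_M$. The discrete iterate $y_{\ell+1}$ is any minimizer of $\Psi^N_{y_\ell}$ over $B\cap X_M$.

**Lemma 3.1** *A discrete step from $y\in U_\epsilon\cap X_M$ is a $C\rho$-step from $y$, provided $\rho\le1$. For $x,y\in U_\epsilon$, an $\eta$-step from $y$ is an $(\eta+C|x-y|)$-step from $x$.*

**Proof:** For $v\in B$ we have

$$\nabla\Psi_y(v)=F'(y)^*\big(F(y)+F'(y)(v-y)-z\big)+\alpha v.$$

By (A2) this changes by at most $C|x-y|$ if $y$ is replaced by $x$, which proves the second assertion. By (A5) it changes by at most $C\rho$ if $F$ is replaced by $F_N$. For a discrete step $y_+$ and $w\in B$ we therefore obtain

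$$\langle\nabla\Psi_y(y_+),y_+-P_Mw\rangle\le C\rho.$$

Finally $|\langle\nabla\Psi_y(y_+),P_Mw-w\rangle|\le C\rho$, since $y_+\perp P_Mw-w$ and $\|F'(y)(P_Mw-w)\|\le LR\rho$. □

**Theorem 3.2** *Let (A1)–(A5) hold with $\beta\ge0$. For every sufficiently small $\epsilon$ there is $\delta>0$ with the following property. Let $(z,\alpha)$ be $\delta$-admissible, $\rho\le\delta$ and $y_0\in U_\epsilon\cap X_M$. Then the discrete iterates remain in $U_\epsilon$, and*

$$G(y_\ell)\le5^{-\ell}G(y_0)+C\rho.\tag{3.1}$$

*If $x_0\in U_\epsilon$ and $\|x_0-y_0\|\le\rho$, then*

$$|\Phi(x_\ell)-\Phi_N(y_\ell)|+|x_\ell-y_\ell|^{2/\vartheta}\le\frac C{\log(1/\rho)}\qquad\forall\ell.\tag{3.2}$$

**Proof:** For small $\delta$ we have $C\rho\le\sqrt\delta$. Lemmas 3.1 and 2.2(b) keep the iterates in $U_\epsilon$, and (2.8) gives (3.1).

Put $d_\ell=x_\ell-y_\ell$ and $\Delta_\ell=|d_\ell|+\alpha\|d_\ell\|+\rho\le C$. The point $x_{\ell+1}$ is a $0$-step from $x_\ell$, and by Lemma 3.1 the point $y_{\ell+1}$ is a $C\Delta_\ell$-step from $x_\ell$. We test each of the two inequalities (2.3) with the other point and add them:

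$$\|F'(x_\ell)d_{\ell+1}\|^2+\alpha\|d_{\ell+1}\|^2\le C\Delta_\ell.$$

By (A3), $\Delta_{\ell+1}\le C\Delta_\ell^{1/4}$. Since $\Delta_0\le C\rho$, this gives $\Delta_\ell\le C\rho^{4^{-\ell}}$.

Let $\Lambda=\log(1/\rho)\ge1$. If $5^\ell\le\Lambda$, then $4^\ell\le\Lambda^{7/8}$, and so $\Delta_\ell\le C\exp(-\Lambda^{1/8})\le C/\Lambda$. The left side of (3.2) is at most $C\Delta_\ell$, which settles this case.

If $5^\ell>\Lambda$, then $G(x_\ell)+G(y_\ell)\le C/\Lambda$ by (2.2) and (3.1). Now (3.2) follows from $|\Phi-\Phi_N|\le C\rho$ and $|x-x_*|^{2/\vartheta}\le CG(x)$ on $U_\epsilon$. □

The bound (3.2) is much weaker in $\rho$ than the linear bound of [8]. In exchange, its constant is independent of the data, the starting point, $\alpha$ and $\mu$.

We stop the iteration when the objective decreases by less than $\mathrm{TOL}\in(0,1)$. Put

$$t_\ell=\Phi(x_\ell)-\Phi(x_{\ell+1}),\qquad t^{MN}_\ell=\Phi_N(y_\ell)-\Phi_N(y_{\ell+1}).$$

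Let $\ell(\mathrm{TOL})$ and $\ell^{MN}(\mathrm{TOL})$ be the first indices at which these numbers fall below $\mathrm{TOL}$.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, with $x_0\in U_\epsilon$ and $\|x_0-y_0\|\le\rho$,*

$$\ell^{MN}(\mathrm{TOL})\le\lceil\log_5(1/\mathrm{TOL})\rceil\qquad\text{if }\ \mathrm{TOL}\ge C\rho,$$
$$|\ell^{MN}(\mathrm{TOL})-\ell(\mathrm{TOL})|\le1\qquad\text{if }\ \mathrm{TOL}\ge C/\log(1/\rho).$$

**Proof:** By (3.1), $t_\ell^{MN}\le5^{-\ell}G(y_0)+C\rho$, and $G(y_0)\le C\epsilon<\frac12$. This gives the first claim.

By (2.2), $\frac45G(x_\ell)\le t_\ell\le G(x_\ell)$, so $t_{\ell+1}\le t_\ell/4$. Under the second condition, (3.2) gives $|t_\ell-t_\ell^{MN}|\le\mathrm{TOL}/2$ for all $\ell$. With $n=\ell(\mathrm{TOL})$ we obtain $t_{n+1}^{MN}<\mathrm{TOL}$. For $\ell\le n-2$ we have $t_\ell\ge4t_{n-1}\ge4\,\mathrm{TOL}$, and hence $t_\ell^{MN}\ge\mathrm{TOL}$. □

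A Tikhonov term of the order of the discretization error makes the discrete problem uniquely solvable as well.

**Theorem 3.4** *In Theorem 3.2 assume in addition $\rho\le\epsilon\alpha$. Then the discrete problem has exactly one solution $y_*$, which is its only stationary point in $U_\epsilon\cap X_M$. Moreover*

$$\Phi_N(y_{\ell+1})-\Phi_N(y_*)\le\tfrac15\big(\Phi_N(y_\ell)-\Phi_N(y_*)\big),\qquad\|F(y_*)-F(x_*)\|\le C\sqrt\rho.$$

**Proof:** The point $P_Mx^\dagger$ is feasible. Hence a discrete solution exists, and each one satisfies $\Phi(y_*)\le\Phi(x^\dagger)+C\rho$. By Lemma 2.2(a) it lies in $U_\epsilon$, and so it is stationary.

Let $y_*\in U_\epsilon\cap X_M$ be any discrete stationary point. This means that $P_MF_N'(y_*)^*r+\lambda y_*=0$, with $r=F_N(y_*)-z$ and $\lambda=\alpha+\mu$ as in (2.1). Since $\rho\le\epsilon\lambda$, (A2) and (A5) give

$$\|F'(y_*)^*r\|\le\lambda R+C\rho\le C\lambda.$$

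As in Lemma 2.3, $\lambda\le\delta+C(\|r\|_*+\rho)\le C\epsilon$. For $E_N(h)^2:=\|F_N'(y_*)h\|^2+\lambda\|h\|^2$ we have

$$\|F'(y_*)h\|\le2E_N(h),\qquad\|(F_N''(v)-F''(v))(h,k)\|\le\rho\|h\|\|k\|\le\epsilon E_N(h)E_N(k).$$

With these inequalities, the proof of Lemma 2.3 yields (2.4)–(2.6) for $F_N$, $E_N$ and $y_*$, with $\kappa+\epsilon$ in place of $\kappa$. Lemma 2.4 uses only stationarity and these three bounds, so it applies in $X_M$. This proves uniqueness and the contraction.

Since $\lambda>0$, we have $y_\ell\to y_*$. Hence $G(y_*)\le C\rho$ by (3.1), and (2.7) gives the error estimate. □

## 4 Examples

In this section constants may depend on the fixed data of each example. We verify (A4) by means of approximate solutions of the linearized equation, a notion due to Moser [16].

**Lemma 4.1** *Let $a,b>0$. Suppose that for all $x\in U_{\epsilon_0}$, $\|g\|_Z\le1$ and $\theta\ge\theta_0$ there is $k\in X$ with $\|k\|\le C\theta^a$ and $\|g-F'(x)k\|\le C\theta^{-b}$. Then (A4) holds with $\nu=b/(a+b)$.*

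**Proof:** For $\theta<\theta_0$ we may take $k=0$. Thus $\|r\|_*\le C(\theta^a\|F'(x)^*r\|+\theta^{-b}\|r\|)$ for all $\theta>0$. Take the infimum over $\theta$. □

### 4.1 Nash–Moser maps

Let $(X_t)_{t\ge0}$ and $(Y_t)_{t\ge0}$ be decreasing families of Hilbert spaces with increasing norms $\|\cdot\|_t$ and intersections $X_\infty$, $Y_\infty$. Let $X_t\subset X_{t'}$ be compact for $t>t'$. Assume that both families have smoothing operators $S_\theta$, $\theta\ge1$, with values in $X_\infty$ or $Y_\infty$, such that

$$\|S_\theta v\|_t\le C\theta^{t-t'}\|v\|_{t'},\qquad\|v-S_\theta v\|_{t'}\le C\theta^{t'-t}\|v\|_t\qquad(t'\le t).$$

These bounds imply the usual interpolation inequalities.

Let $m>0$ and let $V\subset X_m$ be open. Assume for every $t\ge0$ that $F:V\cap X_{t+m}\to Y_t$ is $C^2$ with

$$\|F'(x)h\|_t\le C_t\big(\|h\|_{t+m}+\|x\|_{t+m}\|h\|_m\big),$$
$$\|F''(x)(h,k)\|_t\le C_t\big(\|h\|_{t+m}\|k\|_m+\|h\|_m\|k\|_{t+m}+\|x\|_{t+m}\|h\|_m\|k\|_m\big).$$

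Assume also that $F'(x):X_\infty\to Y_\infty$ is bijective for $x\in V\cap X_\infty$, with

$$\|F'(x)^{-1}g\|_t\le C_t\big(\|g\|_{t+m}+\|x\|_{t+m}\|g\|_m\big).$$

These are the customary hypotheses of the Nash–Moser theorem [7].

**Theorem 4.2** *Let $s\ge6m$, $x^\dagger\in V\cap X_s$ and $R\ge\|x^\dagger\|_s$. Put $X=X_s$, $Y=Y_0$, $Z=Y_{s-m}$ and $|\cdot|=\|\cdot\|_m$. Then (A1)–(A4) hold with $\beta>0$ for $K=U_{\epsilon_0}$, if $\epsilon_0$ is small.*

**Proof:** Choose $\epsilon_0$ so that $V$ contains the closed $X_m$-ball of radius $2\epsilon_0$ around $x^\dagger$. Then (A2) is immediate. For $x\in K$ and $\theta\ge\theta_0$, the point $S_\theta x$ lies in this ball and is bounded in $X_s$.

For smooth $h$ and smooth $x$ with these two properties,

$$|h|\le C\|F'(x)h\|_{2m}\le C\|F'(x)h\|_0^\vartheta\|F'(x)h\|_{s-m}^{1-\vartheta}\le C\|F'(x)h\|_0^\vartheta\|h\|_s^{1-\vartheta},$$

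where $\vartheta=\frac{s-3m}{s-m}\ge\frac35$. Applying this to $S_\theta x$, $S_\theta h$ and letting $\theta\to\infty$ gives (A3).

For $\|g\|_{s-m}\le1$ let $k=F'(S_\theta x)^{-1}S_\theta g$. Then $\|k\|_s\le C\theta^{2m}$ and $|k|\le C$. Hence

$$\|g-F'(x)k\|_0\le\|g-S_\theta g\|_0+C|x-S_\theta x||k|\le C\theta^{-(s-m)}.$$

Lemma 4.1 gives $\nu=\frac{s-m}{s+m}\ge\frac57$, so $\beta\ge\frac1{70}$.

Finally, let $F(x)=F(x^\dagger)$ and $e=x-x^\dagger$. Then $\|F'(x^\dagger)e\|_0\le C|e|^2$, so $|e|\le C|e|^{2\vartheta}$. For small $\epsilon_0$ this forces $e=0$. □

### 4.2 The diffusion coefficient

From now on the parameter is called $q$, and $x$ is the space variable. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $\|\cdot\|_j$ be the norm of $H^j(\Omega)$. Let $f\in C^\infty(\bar\Omega)$ with $f_0:=\min f>0$. Define $F(q)=u\in H_0^1$ by

$$A_qu:=-\nabla\cdot(q\nabla u)=f.$$

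For an integer $s\ge d+3$ and $\gamma>0$ we take

$$X=H^s,\qquad Y=L^2\ \text{ or }\ H^1_0,\qquad K=\{q\in B:q\ge\gamma\}.$$

Let $q^\dagger\in B$ with $\min q^\dagger>\gamma$. We assume that $u^\dagger=F(q^\dagger)$ satisfies

$$q^\dagger D^2u^\dagger<\sigma I\quad\text{at all critical points of }u^\dagger,\qquad\sigma:=\frac{f_0}{4s}.\tag{4.1}$$

This is an open condition on $q^\dagger\in H^s$. Since $q^\dagger\Delta u^\dagger=-f<0$ at critical points, it can fail only at a saddle point. In particular it always holds for $d=1$, and it holds whenever $u^\dagger$ has convex superlevel sets.

**Theorem 4.3** *Under these assumptions, (A1)–(A4) hold with $\beta>0$ for every $R\ge\|q^\dagger\|_s$, with $Z=H^{s+1}\cap H_0^1$ and $|\cdot|=\|\cdot\|_t$, $t=\frac d2+\frac18$. Thus Theorem 2.1 applies.*

*If in addition $\|\xi\|_0\le\delta$ and $\delta$ is small, then a starting point $q_0\in U_\epsilon$ is given by any solution of the linear least squares problem*

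$$\min_{q\in B}\|e(q)\|_{(H^2\cap H_0^1)'},\qquad e(q)(\varphi):=\int_\Omega(zA_q\varphi-f\varphi).\tag{4.2}$$

For small noise, the global minimizer is therefore obtained without an initial guess. Starting from an equation error fit is also the idea of [20].

The proof uses the vector field $b=q\nabla u$. It satisfies $\nabla\cdot b=-f$, and $b\cdot n<0$ on $\partial\Omega$ by Hopf's lemma. Hence

$$\int_\Omega w\,\nabla\cdot(wb)=\tfrac12\int_{\partial\Omega}w^2\,b\cdot n-\tfrac12\int_\Omega fw^2\le-\tfrac{f_0}2\|w\|_0^2,$$

and therefore

$$\|w\|_0\le\tfrac2{f_0}\|\nabla\cdot(wb)\|_0\qquad\forall w\in H^1.\tag{4.3}$$

Estimates of this kind, and the use of characteristics below, go back to [10, 19].

We also need, uniformly for $q\ge\gamma$ in bounded subsets of $H^s$,

$$\|A_q^{-1}\nabla\cdot p\|_{j+1}\le C\|p\|_j\qquad(0\le j\le s).\tag{4.4}$$

Indeed, $v=A_q^{-1}\nabla\cdot p$ solves $-\Delta v=q^{-1}(\nabla q\cdot\nabla v+\nabla\cdot p)$, and $H^{s-1}$ functions are multipliers on $H^j$ for $0\le j\le s-1$. So (4.4) follows for integer $j$ by induction from the energy estimate, and for other $j$ by interpolation. In particular $F$ is smooth with values in $Z$, and $\|u\|_{s+1}+\|b\|_s\le C$.

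**Lemma 4.4** *For small $\epsilon_0$, all $q\in U_{\epsilon_0}$ and all $g\in C^\infty(\bar\Omega)$, the equation $\nabla\cdot(wb)=g$ has a solution with $\|w\|_s\le C\|g\|_s$.*

**Proof:** It suffices to prove this for smooth $q$ with $\|q\|_s\le R+1$ and $|q-q^\dagger|\le2\epsilon_0$. The general case follows by approximating $q$ in $H^s$ and taking a weak limit of the solutions.

*The flow.* We have $\|b-b^\dagger\|_0\le C\epsilon_0$, where $b^\dagger=q^\dagger\nabla u^\dagger$. By interpolation, $b-b^\dagger$ is small in $C^1(\bar\Omega)$. At the zeros of $b^\dagger$ we have $Db^\dagger=q^\dagger D^2u^\dagger$. By (4.1) and compactness there is therefore $c>0$ such that, for small $\epsilon_0$, each point of $\bar\Omega$ satisfies

$$|b|\ge c\qquad\text{or}\qquad v\cdot Db\,v\le\sigma|v|^2\quad\forall v\in\mathbb R^d.$$

(For vectors and tensors, $|\cdot|$ denotes a pointwise norm.)

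The flow $\phi_\tau$ of $b$ maps $\bar\Omega$ into itself for $\tau\ge0$. Along a trajectory, $u$ increases at the rate $|b|^2/q$. So each trajectory spends a total time of at most $C$ in $\{|b|\ge c\}$. Gronwall's inequality and Liouville's formula give

$$|D\phi_\tau|\le Ce^{\sigma\tau},\qquad j_\tau:=\det D\phi_\tau=\exp\Big(-\int_0^\tau f\circ\phi_{\tau'}\,d\tau'\Big)\le e^{-f_0\tau}.$$

*Existence.* Variation of constants and induction give $|D^i\phi_\tau|\le C_{q,i}e^{i\sigma\tau}$ for $i\ge1$. Hence the derivatives of order $i\le s+1$ of $j_\tau\,g\circ\phi_\tau$ are $O(e^{(i\sigma-f_0)\tau})$. It follows that

$$w:=-\int_0^\infty j_\tau\,g\circ\phi_\tau\,d\tau$$

belongs to $C^{s+1}(\bar\Omega)$ and solves $b\cdot\nabla w-fw=g$.

*The uniform bound.* Differentiating the equation $s$ times shows that the tensor $W=D^sw$ satisfies

$$\frac d{d\tau}\big(j_\tau\,\phi_\tau^*W\big)=j_\tau\,\phi_\tau^*H.$$

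Here $\phi_\tau^*$ is the pullback. The tensor $H$ consists of $D^sg$, of terms $D^ib\,D^{s+1-i}w$ with $2\le i\le s$, and of terms $D^if\,D^{s-i}w$ with $1\le i\le s$. Since $s-2>d/2$, multiplication is bounded from $H^{s-i}\times H^{i-2}$ to $L^2$. Thus $\|H\|_0\le C(\|g\|_s+\|w\|_{s-1})$.

A change of variables gives $\|j_\tau H\circ\phi_\tau\|_0\le e^{-f_0\tau/2}\|H\|_0$. Since $j_\tau\phi_\tau^*W\to0$ as $\tau\to\infty$, integration yields

$$\|W\|_0\le C\int_0^\infty e^{(s\sigma-f_0/2)\tau}d\tau\,\|H\|_0\le C(\|g\|_s+\|w\|_{s-1}).$$

Interpolation of $\|w\|_{s-1}$ between $\|w\|_s$ and $\|w\|_0$, together with (4.3), completes the proof. □

**Proof of Theorem 4.3:** Since $t>d/2$, we have $U_{\epsilon_0}\subset K$ for small $\epsilon_0$.

(A1). The embedding $H^s\subset H^t$ is compact. If $F(q)=F(q^\dagger)$, then $\nabla\cdot((q-q^\dagger)\nabla u)=0$, and (4.3) gives $q=q^\dagger$.

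(A2). The derivatives $u_h=F'(q)h$ and $u_{hk}=F''(q)(h,k)$ solve

$$A_qu_h=\nabla\cdot(h\nabla u),\qquad A_qu_{hk}=\nabla\cdot(h\nabla u_k+k\nabla u_h).\tag{4.5}$$

Apply (4.4) with $j=t$ and $j=s$, together with the product estimates

$$\|vw\|_t\le C\|v\|_t\|w\|_t,\qquad\|vw\|_s\le C(\|v\|_t\|w\|_s+\|v\|_s\|w\|_t).$$

(A3). By (4.3) with $w=h/q$, by (4.5), and by interpolation,

$$\|h\|_0\le C\|u_h\|_2\le C\|u_h\|_0^{\frac{s-1}{s+1}}\|h\|_s^{\frac2{s+1}}.$$

A second interpolation gives

$$|h|\le C\|u_h\|_0^\vartheta\|h\|_s^{1-\vartheta},\qquad\vartheta=\frac{s-t}s\cdot\frac{s-1}{s+1}.\tag{4.6}$$

This exponent increases with $s$. For $s=d+3$,

$$2\vartheta=\frac{(d+23/4)(d+2)}{(d+3)(d+4)}>1.$$

(A4). Let $\|v\|_Z\le1$ and $g=A_qv$, so that $\|g\|_{s-1}\le C$. Extend $g$ to $\mathbb R^d$ and remove the frequencies above $\theta\ge1$. This gives a smooth $g_\theta$ with

$$\|g_\theta\|_s\le C\theta,\qquad\|g-g_\theta\|_{H^{-1}}\le C\theta^{-s}.$$

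Let $w$ be the solution from Lemma 4.4 for $g_\theta$, and put $k=qw$. Then $\|k\|_s\le C\theta$ and $A_qu_k=g_\theta$, so $\|v-u_k\|_1\le C\theta^{-s}$. Lemma 4.1 gives $\nu=s/(s+1)$. Hence $\beta>\frac14-\frac1{s+1}>0$.

*The starting point.* Integration by parts shows that

$$e(q)(\varphi)=-\int_\Omega F'(q^\dagger)(q-q^\dagger)\,A_{q^\dagger}\varphi+\int_\Omega\xi A_q\varphi.$$

For $q\in B$ the last integral is bounded by $C\|\xi\|_0\|\varphi\|_2$. The operator $A_{q^\dagger}:H^2\cap H_0^1\to L^2$ is an isomorphism. Comparison of $q_0$ with $q^\dagger$ in (4.2) therefore gives $\|F'(q^\dagger)(q_0-q^\dagger)\|_0\le C\delta$. By (4.6), $|q_0-q^\dagger|\le C\delta^\vartheta\le\epsilon$. □

**Remarks**

(1) Let $F_N$ be the Galerkin solution in a space $V_N\subset H_0^1$ with $\inf_{v_N\in V_N}\|v-v_N\|_1\le\rho_N\|v\|_2$ for $v\in H^2\cap H^1_0$. Apply Céa's lemma successively to the state equation and to (4.5), including the errors in the right sides. This gives the first part of (A5) with $C\rho_N$. So Section 3 applies whenever $\rho_N\to0$ and $P_M\to I$ pointwise in $H^s$.

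(2) The curvature bound of [3, 13] fails for $Y=L^2$. Take $d=1$, $q=1$ and $h=\cos nx$. By (4.5), $u_h'=-hu'+\text{const}$ and $u_{hh}'=-2hu_h'+\text{const}$. As $n\to\infty$ we obtain $u_h\to0$, but $u_{hh}\to u\ne0$ in $L^2$.

### 4.3 Two counterexamples

The condition $\beta\ge0$ is exact.

**Proposition 4.5** *Let $\vartheta\in(\frac12,1)$ and $\nu\in(0,1)$ with $\beta<0$. There is a quadratic map satisfying (A1)–(A4) with the following property. For $\alpha=0$ and certain data arbitrarily close to $F(x^\dagger)$, problem (1.1) has at least two solutions, and the Algorithm started at $x^\dagger$ stalls at a point which is not a local minimizer.*

**Proof:** Assumption (A4) for one exponent implies it for all smaller ones, so we may assume $\nu\ge\frac12$. Let $X=Y=\ell^2\times\ell^2$, $R=1$, $K=B$ and $x^\dagger=0$. With $\tau_n=2^{-n}$ and $c_n=\tau_n^{2\nu+\vartheta}$ for $n\ge1$, put

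$$F(a,b)=\big(\tau_na_n,\ \tau_n^2b_n+c_na_n^2\big)_n.$$

For the diagonal operator $A=F'(0)$ define

$$|h|=\|A^\vartheta h\|,\qquad\|(a,b)\|_Z^2=\sum_n\big(\tau_n^{-2}a_n^2+\tau_n^{-4\nu}b_n^2\big).$$

The operator $A$ is compact and $F$ is injective, so (A1) holds. Since $c_n\le\tau_n^{2\vartheta}\le\tau_n$, we obtain (A2), and also $\|Ah\|\le3\|F'(x)h\|$ on $B$. Hölder's inequality then gives (A3).

For $r=(p,w)$ we have

$$F'(x)^*r=(\tau_np_n+2c_na_nw_n,\ \tau_n^2w_n)_n,\qquad\|r\|_*=\|(\tau_np_n,\ \tau_n^{2\nu}w_n)_n\|.$$

Hence (A4) follows from

$$\|(\tau_n^{2\nu}w_n)\|\le\|F'(x)^*r\|^\nu\|r\|^{1-\nu},\qquad\|(\tau_np_n)\|\le\|F'(x)^*r\|+2\|(\tau_n^{2\nu}w_n)\|.$$

Let $z$ have the single nonzero entry $\tau_n^2+\tau_n^2/c_n$, in position $n$ of the second component. This entry tends to zero, because $\beta<0$. Among the points of $B$ with $a_n=0$, the minimizer is the unit vector $\bar x$ with $b_n=1$. On the circle $b_n=(1-a_n^2)^{1/2}$,

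$$2\big(\Phi-\Phi(\bar x)\big)=\tau_n^2\big(\tau_n^2/c_n-1\big)a_n^2+O(a_n^4),$$

and the coefficient of $a_n^2$ is negative. Thus $\bar x$ is not a local minimizer, and every solution has $a_n\ne0$. Changing the sign of $a_n$ gives a second solution. Both at $0$ and at $\bar x$ the linearization of $F$ is $A$, so $x_\ell=\bar x$ for all $\ell\ge1$. □

The order of the constraint also matters for the two point boundary value problem of [8].

**Proposition 4.6** *In Section 4.2 take $\Omega=(-1,1)$, $f=1$, $Y=L^2$ and $\alpha=0$, but $X=H^1$. Let $q^\dagger=\pi^2+1-\cos\pi x$, $\gamma<\pi^2$ and $R>\|q^\dagger\|_1$. There are data tending to $u^\dagger$ in $L^2$, and corresponding stationary points tending to $q^\dagger$ uniformly, which are not local minimizers.*

**Proof:** We have $u'=(c(q)-x)/q$, where the constant $c(q)$ is determined by $\int u'=0$. It vanishes for even $q$. For such $q$,

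$$u_h'=\frac{c_1}q+\frac{xh}{q^2},\qquad u_{hh}'=\frac{c_2}q-\frac{2c_1h}{q^2}-\frac{2xh^2}{q^3},$$

with $c_1=c'(q)h$ and $c_2=c''(q)(h,h)$.

*The stationary point.* Let $\psi\ne0$ be smooth, even and supported in $1\le|y|\le2$. For small $\tau>0$ put $\omega=\tau^{7/4}$, $\mu=\tau^6$ and

$$q=q^\dagger+a\,\omega^{1/2}\psi(x/\omega).$$

Choose $a>0$ so that $\|q\|_1=R$. As $\tau\to0$, the number $a$ has a positive limit, and $q\to q^\dagger$ uniformly.

Since $q''(0)=q(0)$, the function $g=(q''-q)/x$ is smooth and odd. Put $r=-\mu(q^2g)'$ and $z=F(q)-r$. Then $\|r\|_0\le C\mu\omega^{-3}=C\tau^{3/4}$, so $z\to u^\dagger$. Because $qg$ is odd and $q'(\pm1)=0$,

$$\langle r,u_h\rangle=\mu\int(q''-q)h=-\mu\langle q,h\rangle_{H^1}.$$

Hence $q$ is stationary with multiplier $\mu$. In the same way,

$$\langle r,u_{hh}\rangle=-2\mu c_1\int gh+2\mu\langle q,h^2/q\rangle_{H^1}.$$

The Hessian of the Lagrangian therefore satisfies

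$$Q(h):=\|u_h\|_0^2+\langle r,u_{hh}\rangle+\mu\|h\|_1^2\le\|u_h\|_0^2+C\mu\|h\|_1^2-2\mu c_1\int gh.$$

*A direction of negative curvature.* Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi=1$ near $0$ and $\int\chi=0$. With $\varphi(y)=y\psi''(y)$, put $h=h_1+h_2$, where

$$h_1=q^\dagger\,\frac{\chi(x/\tau)-1}x,\qquad h_2=\tau^{-3/2}\omega^{1/2}\varphi(x/\omega).$$

The function $h$ is odd, so it is tangent to the sphere at $q$. Moreover $\|h\|_1^2\le C\tau^{-3}$. For small $\tau$ we have $q=q^\dagger$ on the support of $h_1$, and thus

$$u_h'=\frac{c_1-1}q+\frac{\chi(x/\tau)}q+\frac{xh_2}{q^2}.$$

The function $1/q$ is bounded in $C^{0,1/2}$, so $\int\chi(x/\tau)/q=O(\tau^{3/2})$. Also $\int|xh_2|=O(\tau^{23/8})$. From $\int u_h'=0$ we obtain $c_1=1+O(\tau^{3/2})$. Consequently $u_h=O(\tau)$ on $[-\tau,\tau]$ and $u_h=O(\tau^{3/2})$ elsewhere, which gives $\|u_h\|_0^2\le C\tau^3$.

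Finally, $\int gh_1=O(1)$, and

$$\int gh_2=a\,\tau^{-3/2}\omega^{-1}\Big(\int(\psi'')^2+o(1)\Big).$$

Altogether, $Q(h)\le C\tau^3-c\,\tau^{11/4}$ with some $c>0$. This is negative for small $\tau$, so $q$ violates the second order necessary condition. □

These stationary points are fixed points of the Algorithm. Parts (i) and (iii) of Theorem 2.1 thus fail for $s=1$, whereas they hold for the same equation and the same $q^\dagger$ for every integer $s\ge4$. We have not settled the orders $2\le s<d+3$, or the case of states with saddle points violating (4.1).
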